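\documentclass[12pt]{amsart}

\usepackage{amsmath, amssymb, amsthm}
\usepackage{geometry}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\HK}{\mathcal{H}_K}
\newcommand{\E}{\mathbb{E}}
\newcommand{\fl}{f_{\lambda,\mu}}
\newcommand{\Ei}{\mathcal{E}_{\mathrm{init}}}
\newcommand{\Es}{\mathcal{E}_{\mathrm{samp}}}

\title[A short proof for online learning with mixing sequences]{A Short Proof of the Error Bound for Online Regularized Learning in RKHS with Mixing Sequences}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{Markov chain, Mixing coefficients, Online learning, Reproducing kernel Hilbert spaces}
\subjclass[2020]{60J20, 68T05, 68Q32, 62L20}

\begin{document}

\begin{abstract}
We give a short, self-contained proof of the error bound of Roy and Saminger-Platz for online regularized learning in a reproducing kernel Hilbert space (RKHS) along a stationary $\phi$-mixing Markov chain. The error is expanded with scalar weights, and the terms that obstruct a direct use of mixing are discarded because of their sign. Two constants in the original statement are incorrect; we correct them and show by examples that both corrections are necessary. The proof needs only $\beta$-mixing and replaces the constant $C_\theta$ of the original bound by $5/2$.
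\end{abstract}
\maketitle

\section{Introduction}
Let $\HK$ be a reproducing kernel Hilbert space and let $\lambda>0$. From a fixed $f_1\in\HK$ and samples $z_t=(x_t,y_t)$, the online regularized learning algorithm computes
\begin{equation}\label{eq:ogd}
f_{t+1}=f_t-\gamma_t\bigl((f_t(x_t)-y_t)K_{x_t}+\lambda f_t\bigr),
\end{equation}
with step sizes $\gamma_t$ proportional to $t^{-\theta}$. The samples form a strictly stationary Markov chain with invariant distribution $\rho$. If $\mu$ is the law of $x_t$ and $f_\rho$ is the regression function of $\rho$, the target of the algorithm is
\begin{equation}\label{eq:target}
\fl=\operatorname*{arg\,min}_{f\in\HK}\left\{\int_X(f-f_\rho)^2\,d\mu+\lambda\|f\|_K^2\right\}.
\end{equation}

The main theorem of Roy and Saminger-Platz~\cite[Theorem~4.3]{RS} bounds $\|f_t-\fl\|_K$ by a rapidly decaying initial error plus a sample error of order $t^{-\theta/2}$. When the mixing coefficients satisfy $\phi_k\le Dr^k$, dependence costs only a factor $1+4Dr/(1-r)$ in the squared sample error. Our purpose is to prove this theorem by a short and elementary argument.

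The statement in \cite{RS} is false as printed, for two reasons: the exponent in the initial error is too large by a factor of $2$, and the sample error contains the wrong power of the kernel bound $C_K$. We give a counterexample for each. With these two corrections we prove the theorem in full, for every $t$, $\lambda$ and $f_1$, and with a smaller constant. In the standard case $f_1=0$, $C_K\ge1$ we also obtain the printed bound on $\|f_t-\fl\|_K$ without any change.

The difficulty is that $f_t$ and $z_t$ are dependent. For independent samples, Smale and Yao~\cite{SY} expand the error as a sum of noise vectors multiplied by products of random operators. The proof in \cite{RS} invokes a Hilbert space theorem from \cite{RS2}, which applies the same expansion to a Markov chain. There the random operators inside inner products are replaced by bounds on their norms, a step that is not valid in general (see Subsection~\ref{ex:step}). Two standard methods deal with such dependence in stochastic approximation. The first compares the iterate with a delayed copy, as in Bhandari \emph{et al.}~\cite{BRS}, Srikant and Ying~\cite{SrY}, the simplified analysis of Mitra~\cite{Mitra} and, recently, Sarkar \emph{et al.}~\cite{SCA}. It requires a choice of delay, a bound on the drift during the delay and a separate treatment of the first steps. The second solves a Poisson equation and estimates the resulting martingale and remainder terms; see Benveniste \emph{et al.}~\cite{BMP} and Kar \emph{et al.}~\cite{Kar}. Closer to our argument, Even~\cite[Theorem~3]{Even} treats strongly convex losses with a constant step size through an inequality valid for any sample sequence, which involves the partial sums of the gradients at the optimum.

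Our proof uses no operator products, delay or Poisson equation. We unroll only the scalar factors $1-\lambda\gamma_j$, so that the sample error is the norm of a sum $\sum_j w_jg_j$ with deterministic weights. In the square of this norm, the cross terms can only increase in total if the later vector $g_j$ is replaced by the gradient at the optimum. That gradient is a centered function of $z_j$ alone, so the definition of $\beta$-mixing applies directly. This is inequality~\eqref{eq:key}, which we have not found in earlier work. Two telescoping arguments then bound the weights, in place of the estimates of \cite{SY} that produce $C_\theta$.

The remaining ingredients are known, and we prove the forms we need. The split into initial and sample errors is from \cite{SY}. The total variation bound for a covariance is standard and is used in \cite{RS2}. Inequality~\eqref{eq:energy} is a regularized form of the energy inequality for the LMS filter; see Hassibi \emph{et al.}~\cite{HSK}. Pathwise bounds on the iterates are familiar in online kernel learning; see Ying and Zhou~\cite{YZ} and Tarr\`es and Yao~\cite{TY}.

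Sections~\ref{sec:mix} and~\ref{sec:alg} fix the notation, and Section~\ref{sec:main} states the main result, Theorem~\ref{thm:main}. Section~\ref{sec:general} proves a bound valid for every stationary chain, from which Theorem~\ref{thm:main} follows in Section~\ref{sec:proof}. Section~\ref{sec:beta} records the consequences for other mixing rates, and Section~\ref{sec:ex} contains the counterexamples.

\section{The mixing coefficients}\label{sec:mix}
Let $X\subset\mathbb{R}^n$ be compact, let $M>0$ and put $Z=X\times[-M,M]$. Throughout, $(z_t)_{t\ge1}$ is a strictly stationary Markov chain on $(Z,\mathcal{B}(Z))$ with transition kernel $P$ and marginal law $\rho$. Its mixing coefficients are
\begin{align*}
\beta_k&=\int_Z\sup_{B\in\mathcal{B}(Z)}|P^k(z,B)-\rho(B)|\,d\rho(z),\\
\phi_k&=\sup_{B\in\mathcal{B}(Z)}\operatorname*{ess\,sup}_{z\in Z}|P^k(z,B)-\rho(B)|,
\end{align*}
and they satisfy $\beta_k\le\phi_k$; see Bradley~\cite{Bradley}.

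\section{The online learning algorithm in RKHS}\label{sec:alg}
Let $K$ be a Mercer kernel on $X$, and write $K_x=K(\cdot,x)$ and $C_K=\sup_{x}\sqrt{K(x,x)}$. Inner products are taken in $\HK$, so that $\langle f,K_x\rangle=f(x)$ and $\|K_x\|_K\le C_K$. For $\theta\in(0,1]$ we set
\[
\eta=\lambda+C_K^2,\qquad \alpha=\frac{\lambda}{\eta},\qquad
\gamma_t=\frac{1}{\eta t^\theta},\qquad q_t=1-\lambda\gamma_t=1-\frac{\alpha}{t^\theta}.
\]
Since $\eta\gamma_t\le1$, we have $0\le\gamma_tC_K^2\le q_t\le1$. Eq.~\eqref{eq:ogd} now reads
\[
f_{t+1}=q_tf_t-\gamma_t(f_t(x_t)-y_t)K_{x_t}.
\]
Let $(h_t)$ be the sequence produced by the same recursion and the same samples from $h_1=\fl$. The \emph{initial error} and the \emph{sample error} are
\[
\Ei(t)=\|f_t-h_t\|_K,\qquad \Es(t)=\|h_t-\fl\|_K.
\]
These are the quantities that \cite{SY,RS2} define through operator products.

Finally, the gradient of the loss at the optimum is
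\[
\xi(z)=(\fl(x)-y)K_x+\lambda\fl,\qquad z=(x,y)\in Z.
\]
The functional in Eq.~\eqref{eq:target} differs by a constant from $\int_Z(f(x)-y)^2\,d\rho+\lambda\|f\|_K^2$. Its directional derivatives vanish at $\fl$, that is,
\begin{equation}\label{eq:centered}
\int_Z\langle u,\xi(z)\rangle\,d\rho(z)=0\qquad\text{for all }u\in\HK.
\end{equation}

\section{The error bound for a strictly stationary exponentially $\phi$-mixing Markov chain}\label{sec:main}

\begin{theorem}\label{thm:main}
Suppose that $\phi_k\le Dr^k$ for all $k\geq 1$, where $D>0$ and $0<r<1$. Let $\theta\in(0,1)$, $\lambda>0$ and $f_1\in\HK$. Then, for each $t\ge1$,
\[
\|f_t-\fl\|_K\le\Ei(t)+\Es(t),
\]
where
\begin{equation}\label{eq:init}
\Ei(t)\le e^{\frac{\alpha}{1-\theta}(1-t^{1-\theta})}\|f_1-\fl\|_K
\end{equation}
and, for each $\delta\in(0,1)$, with probability at least $1-\delta$,
\begin{equation}\label{eq:samp}
\Es^2(t)\le\frac{10M^2C_K^2}{\delta\lambda^2}\left(\frac1\alpha\right)^{\theta/(1-\theta)}\left(\frac1t\right)^{\theta}\left(1+\frac{4Dr}{1-r}\right).
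\end{equation}
\end{theorem}

\begin{proposition}\label{prop:one}
In the setting of Theorem~\ref{thm:main}, take instead $\theta=1$ and $\lambda<C_K^2$, so that $\alpha<\frac12$. Then $\Ei(t)\le t^{-\alpha}\|f_1-\fl\|_K$ and, with probability at least $1-\delta$,
\[
\Es^2(t)\le\frac{10M^2C_K^2}{\delta\lambda^2(1-2\alpha)}\left(\frac1t\right)^{2\alpha}\left(1+\frac{4Dr}{1-r}\right).
\]
\end{proposition}

Both results are proved in Section~\ref{sec:proof}.

\begin{remark}\label{rem:compare}
The statement in \cite{RS} assumes $\theta\in(\frac12,1)$. It has $2\alpha$ in place of $\alpha$ in \eqref{eq:init}, and $c'C_\theta$ in place of $10M^2C_K^2$ in \eqref{eq:samp}, where
\[
c'=4M^2C_K^4,\qquad C_\theta=8+\frac{2}{2\theta-1}\left(\frac{\theta}{e(2-2^\theta)}\right)^{\theta/(1-\theta)}>8.
\]
Subsection~\ref{ex:init} shows that the coefficient $\alpha$ in \eqref{eq:init} cannot be increased. The value of $c'$ comes from estimating $\|yK_x\|_K$ by $MC_K^2$ instead of $MC_K$, and Subsection~\ref{ex:samp} shows that it fails for small $C_K$. With the corrected value $c'=4M^2C_K^2$, inequality~\eqref{eq:samp} is the bound of \cite{RS} with $C_\theta$ lowered to $5/2$. For $C_K\ge1$ it also implies the sample error bound as printed.
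\end{remark}

\begin{remark}
For $\theta=1$, \cite[Proposition~4.4]{RS} gives the rate $\mathcal{O}(t^{-\alpha/2})$ for $\|f_t-\fl\|_K$. Proposition~\ref{prop:one} shows that the rate $\mathcal{O}(t^{-\alpha})$ of the independent case \cite{SY} persists.
\end{remark}

\section{A mean square bound for strictly stationary Markov chains}\label{sec:general}
In this section $\theta\in(0,1]$, and no mixing rate is assumed. We begin with bounds that hold for every sequence of samples.

\begin{lemma}\label{lem:path}
We have $\lambda\|\fl\|_K\le MC_K$ and, for all $t\ge1$,
\[
\|h_t\|_K\le\frac{M}{\sqrt\lambda},\qquad \Ei(t)\le\|f_1-\fl\|_K\prod_{k<t}q_k.
\]
\end{lemma}

\begin{proof}
Taking $u=\fl$ in Eq.~\eqref{eq:centered} and using $a(y-a)\le\min\{y^2,ay\}$ gives
\[
\lambda\|\fl\|_K^2=\int_Z\fl(x)\bigl(y-\fl(x)\bigr)\,d\rho\le\min\bigl\{M^2,\;MC_K\|\fl\|_K\bigr\}.
\]
This proves the first claim and the bound on $h_1$. For $f\in\HK$ and $(x,y)\in Z$, expanding the square and using $\gamma_tK(x,x)\le q_t$ gives
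\begin{equation}\label{eq:energy}
\begin{aligned}
\|q_tf-\gamma_t(f(x)-y)K_x\|_K^2&\le q_t^2\|f\|_K^2+q_t\gamma_t\bigl(y^2-f(x)^2\bigr)\\
&\le q_t^2\|f\|_K^2+\gamma_ty^2.
\end{aligned}
\end{equation}
Since $q_t^2+\lambda\gamma_t\le1$, the bound $\|h_t\|_K^2\le M^2/\lambda$ follows by induction. Applying \eqref{eq:energy} to $f=f_t-h_t$ and $(x,y)=(x_t,0)$ gives $\Ei(t+1)\le q_t\Ei(t)$.
\end{proof}

\begin{theorem}\label{thm:general}
Fix $t\ge2$ and let $w_j=\gamma_j\prod_{j<k<t}q_k$ for $1\le j<t$. Then
\[
\E\bigl[\Es^2(t)\bigr]\le\frac{5M^2C_K^2}{\alpha}\Bigl(1+4\sum_{k<t}\beta_k\Bigr)\sum_{j<t}w_j^2.
\]
\end{theorem}

\begin{proof}
Put $s_j=h_j-\fl$ and
\[
g_j=(h_j(x_j)-y_j)K_{x_j}+\lambda\fl=\xi(z_j)+s_j(x_j)K_{x_j}.
\]
By Lemma~\ref{lem:path} and the Cauchy--Schwarz inequality, all the vectors $g_j$ and $\xi(z)$ have norm at most
\[
MC_K\bigl(2+C_K/\sqrt\lambda\bigr)\le MC_K\sqrt{5/\alpha}=:G.
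\]
We have $s_1=0$ and $s_{j+1}=q_js_j-\gamma_jg_j$. Hence
\[
\sum_{i<j}w_ig_i=-\Bigl(\prod_{j\le k<t}q_k\Bigr)s_j,\qquad 1\le j\le t.
\]
Each partial sum is thus a nonpositive multiple of $s_j$, while $\langle s_j,g_j-\xi(z_j)\rangle=s_j(x_j)^2\ge0$. Therefore $\sum_{i<j}w_i\langle g_i,g_j\rangle\le\sum_{i<j}w_i\langle g_i,\xi(z_j)\rangle$, and
\begin{equation}\label{eq:key}
\Es^2(t)=\Bigl\|\sum_{j<t}w_jg_j\Bigr\|_K^2\le G^2\sum_{j<t}w_j^2+2\sum_{i<j<t}w_iw_j\langle g_i,\xi(z_j)\rangle.
\end{equation}
Let $i<j$. The vector $g_i$ is a function of $z_1,\dots,z_i$, and given these samples $z_j$ has law $P^{j-i}(z_i,\cdot)$. By Eq.~\eqref{eq:centered} and the definition of $\beta_{j-i}$,
\[
\E\langle g_i,\xi(z_j)\rangle=\E\int_Z\langle g_i,\xi(z)\rangle\,\bigl(P^{j-i}(z_i,dz)-\rho(dz)\bigr)\le2G^2\beta_{j-i}.
\]
Now take expectations in \eqref{eq:key}, group the terms by $k=j-i$, and use the Cauchy--Schwarz inequality $\sum_iw_iw_{i+k}\le\sum_jw_j^2$.
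\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{sec:proof}
\begin{proof}
The first assertion is the triangle inequality. Inequality~\eqref{eq:init} follows from Lemma~\ref{lem:path}, because $\prod_{k<t}q_k\le\exp\bigl(-\alpha\int_1^tu^{-\theta}\,du\bigr)$.

As $\Es(1)=0$, we may assume $t\ge2$. We bound the sum and the maximum of the weights. Since $\lambda\gamma_j=1-q_j$, the sum telescopes:
\[
\lambda\sum_{j<t}w_j=1-\prod_{k<t}q_k\le1.
\]
Next let $T=\alpha^{-1/(1-\theta)}\ge1$, so that $q_k\le(k-1)/k$ for $k\ge T$. Using this for the factors with $k>jT$, and $q_k\le1$ for the others, we get
\begin{equation}\label{eq:prod}
\prod_{j<k<t}q_k\le\min\Bigl\{1,\frac{jT}{t-1}\Bigr\}\le\Bigl(\frac{jT}{t-1}\Bigr)^{\theta}\le2\Bigl(\frac{jT}{t}\Bigr)^{\theta}.
\end{equation}
Thus $w_j\le2T^\theta/(\eta t^\theta)$ for every $j$, and so $\sum_jw_j^2\le2T^\theta/(\lambda\eta t^\theta)$. Since $\alpha\eta=\lambda$, Theorem~\ref{thm:general} yields
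\begin{equation}\label{eq:ms}
\E\bigl[\Es^2(t)\bigr]\le\frac{10M^2C_K^2}{\lambda^2}\left(\frac1\alpha\right)^{\theta/(1-\theta)}\left(\frac1t\right)^\theta\Bigl(1+4\sum_{k<t}\beta_k\Bigr).
\end{equation}
Finally $\sum_{k\ge1}\beta_k\le Dr/(1-r)$, and Markov's inequality gives \eqref{eq:samp}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:one}]
For $\theta=1$ and $0\le j<t$, comparison with an integral gives $\prod_{j<k<t}q_k\le((j+1)/t)^\alpha$. The case $j=0$ bounds the initial error. The other cases give
\[
\sum_{j<t}w_j^2\le\frac{2^{2\alpha}}{\eta^2t^{2\alpha}}\sum_{j\ge1}j^{2\alpha-2}\le\frac{4\alpha^2}{\lambda^2(1-2\alpha)\,t^{2\alpha}}.
\]
We conclude by Theorem~\ref{thm:general}, the bound $\alpha<\frac12$ and Markov's inequality.
\end{proof}

\begin{remark}
Suppose that $f_1=0$. Lemma~\ref{lem:path} and \eqref{eq:prod} with $j=1$ give $\Ei^2(t)\le2M^2C_K^2\lambda^{-2}(T/t)^\theta$, and this is also true for $t=1$. Since $(a+b)^2\le2a^2+2b^2$, the whole squared error $\|f_t-\fl\|_K^2$ then satisfies \eqref{eq:samp} with $24$ in place of $10$. If $C_K\ge1$, then $24M^2C_K^2\le4M^2C_K^4C_\theta$. In this case the bound on $\|f_t-\fl\|_K$ printed in \cite{RS} holds, even without its initial term.
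\end{remark}

\section{Learning rates for $\beta$-mixing and for polynomial decay}\label{sec:beta}
Inequalities \eqref{eq:init} and \eqref{eq:ms} were derived without any assumption on the mixing rate. Hence Theorem~\ref{thm:main} holds under the weaker hypothesis $\beta_k\le Dr^k$. If instead $\beta_k\le bk^{-\kappa}$ with $b,\kappa>0$, and in particular if $\phi_k\le bk^{-\kappa}$, we sum this bound in \eqref{eq:ms}. For $\theta\in(0,1)$ and each $t\ge2$ we obtain, with probability at least $1-\delta$,
\[
\|f_t-\fl\|_K=
\begin{cases}
\mathcal{O}\bigl(t^{(1-\kappa-\theta)/2}\bigr),&0<\kappa<1,\\[3pt]
\mathcal{O}\bigl(t^{-\theta/2}(\log t)^{1/2}\bigr),&\kappa=1,\\[3pt]
\mathcal{O}\bigl(t^{-\theta/2}\bigr),&\kappa>1,
\end{cases}
\]
with constants independent of $t$. These are the rates of \cite[Sections~7 and~8]{RS}.

\section{Examples}\label{sec:ex}
In the following examples the samples are independent, so the mixing hypothesis holds for all $D$ and $r$. The first two contradict the printed bound on the total error $\|f_t-\fl\|_K$. They therefore do not depend on how the error is split.

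\subsection{The exponent in the initial error}\label{ex:init}
Let $X=[0,1]$, $K(x,x')=xx'$ and $\lambda=1$, so that $C_K=1$ and $\alpha=\frac12$. Let $z_t=(0,0)$ for all $t$. Then $\fl=0$ and $f_t=\bigl(\prod_{k<t}q_k\bigr)f_1$. In particular $f_2=\frac12f_1$, whereas the printed factor at $t=2$ is
\[
e^{\frac{2\alpha}{1-\theta}(1-2^{1-\theta})}=\exp\Bigl(-\int_1^2u^{-\theta}\,du\Bigr)<\frac12.
\]
The sample error bound does not involve $f_1$, so the printed estimate fails with probability one when $\|f_1\|_K$ is large. Moreover $\log\prod_{k<t}q_k\sim-\alpha t^{1-\theta}/(1-\theta)$ as $t\to\infty$. The same reasoning at a large $t$ thus excludes every coefficient greater than $\alpha$ in \eqref{eq:init}.

\subsection{The power of $C_K$ in the sample error}\label{ex:samp}
Let $X$ be a single point and let $K\equiv\lambda$, so that $C_K^2=\lambda$ and $\alpha=\frac12$. Let the $y_t$ be independent and uniform on $\{-M,M\}$, and take $f_1=\fl=0$. Then $\|f_2\|_K^2=M^2/(4\lambda)$. With $c'=4M^2C_K^4$ we have $c'/\lambda^2=4M^2$, so the printed bound does not depend on $\lambda$. It fails with probability one when $\lambda$ is small.

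\subsection{Replacing operators by scalars}\label{ex:step}
In our notation, the step of \cite{RS2} mentioned in the introduction asserts that $\Es(t)\le\|\sum_{j<t}w_j\xi(z_j)\|_K$. In the example of Subsection~\ref{ex:samp}, take $2^\theta=\frac32$ and $t=3$, so that $w_1=w_2$. On the event $y_2=-y_1$ the right-hand side vanishes, but $h_3$ is the nonzero constant $-y_1/6$. Thus one cannot replace all the vectors $g_j$ by $\xi(z_j)$. Inequality~\eqref{eq:key} replaces only the later vector in each cross term, and this is all that mixing requires.

\section{Conclusion}
The error bound of \cite{RS}, with its two constants corrected, follows from a pathwise bound on the iterates, the sign of $s_j(x_j)^2$ and two telescoping estimates. Dependence enters once, through the factor $1+4\sum_{k<t}\beta_k$, so exponential and polynomial decay of either mixing coefficient are covered together. Lemma~\ref{lem:path} uses the least squares structure of the loss, and we make no claim about the constants in the abstract Hilbert space theorem of \cite{RS2}.

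\end{document}
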